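# Communication-Free Nash Equilibrium Seeking with Prescribed Transients for Uniformly Nonsingular Games with Unknown Control Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Nash equilibrium seeking by nonlinear strict-feedback players whose control directions are unknown invertible matrices. The costs are smooth, unknown, possibly time-varying, and convex in each player's own action. Monotonicity is replaced by the weaker requirement that the Jacobian of the pseudo-gradient has a uniformly bounded inverse. The players share a clock and a tolerance function, measure their own partial gradients and internal states exactly and continuously, and exchange no messages. We construct one strategy, the same for all players and all such games, that keeps every partial gradient in a prescribed tube from the initial time on. The equilibrium is therefore approached at any prescribed exponential rate. The inputs are bounded if the players are of first order or the tube width is bounded away from zero. For integrator players in time-invariant games with bounded Lipschitz Jacobians, the condition on the inverse is also necessary for tube tracking with uniformly bounded inputs, even under centralized control. The strategy switches, monitors the slopes of its measurements, and uses very large constants. For strongly monotone games with constant diagonal directions, we show that a static Nussbaum-type law gives the same guarantees.

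## 1. Introduction

Nash equilibrium seeking asks self-interested agents to reach an equilibrium using limited information. Consensus-based methods let each player estimate the other actions over a graph [2]. Measurement-based methods avoid the graph by observing costs or gradients along the actual play [3]–[5]. Both kinds rely on structure such as monotonicity or diagonal dominance. Without such structure there are known obstacles. No time-invariant uncoupled dynamics without auxiliary states converges in all finite games [6]. Auxiliary states allow a given regular, completely mixed equilibrium to be stabilized locally, but within the class studied in [7] no single design does so for all games.

Unknown control directions add a second difficulty. Ye, Xu and Yin [1] treated it for strongly monotone games with first-order and second-order players. They compute the equilibrium in auxiliary variables over a connected graph, and each player follows its own variable with a Nussbaum gain [8]. The physical actions never enter the computation. This keeps the Nussbaum loops decoupled, but it requires communication and formulas for the gradients, and it gives no prescribed transient. Once the loops interact, existing analyses typically assume a common sign, as in the real-time gradient result of [9], or use specially constructed families of Nussbaum functions [10].

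For a single controller more is known. Switching can search through candidate controllers [11]. Switching or fast probing gives arbitrarily good transients for minimum-phase linear plants [12], [13]. Funnel control [14] allows unknown signs in scalar loops [15], [16], although its standard multivariable form requires a sign-definite gain matrix in the linear case [15]. In a game, the gain from inputs to gradients is the game Jacobian multiplied by the direction matrices. This matrix may be indefinite, may have zero diagonal, and changes along the trajectory. Each player has access only to its own inputs and outputs.

**The question addressed here is in which games non-communicating players with unknown control directions can steer their gradients to zero along prescribed paths.** The contributions are as follows.

1. A uniformly bounded inverse of the game Jacobian is sufficient, under the regularity and information assumptions of Section 3 (Theorems 1 and 2). The strategy uses no player labels and no knowledge of the number of players, the costs, the dynamics or any bound on them. It covers every quadratic game with own-convex costs and a unique equilibrium. A local version applies to games with several equilibria (Corollary 1).
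2. For integrator players and time-invariant games with bounded Lipschitz Jacobians, the condition is necessary for tracking with uniformly bounded inputs (Theorem 3). In this sense, communication and knowledge of the directions do not enlarge the class of solvable games.
3. For strongly monotone games with constant diagonal directions, the function $k^2\sin k$ of [1] can be applied statically to the transformed gradient errors, with no optimization module and no adaptive state (Theorem 4). The signs may be mixed and the coupling arbitrarily strong.

Several ingredients are borrowed. Following a prescribed path of residuals is the continuous Newton method [17]. Recovering a linear-algebraic quantity from a scalar Krylov sequence appears in Wiedemann's algorithm [18] and in finite-time consensus [19]. Signalling through the plant is classical in decentralized control [20]. The cascade for higher-order players follows [16], [21], and tubes of vanishing width appear in [22]. To our knowledge, the new steps are Lemma 3, which makes a decentralized Newton iteration work when the players change gains at different times, and Lemma 4, which controls interacting static Nussbaum loops.

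Section 2 gives two preliminary lemmas and Section 3 states the problem. Section 4 contains the main results. Section 5 treats the static law, Section 6 works out an example, and Section 7 concludes.

## 2. Preliminaries

Unless stated otherwise, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the induced matrix norm.

**Lemma 1** (Hadamard; see [23]). *If $F:\mathbb R^n\to\mathbb R^n$ is $C^1$ and $\|DF(x)^{-1}\|\le\ell$ for all $x$, then $F$ is a bijection and $F^{-1}$ is $\ell$-Lipschitz.*

The next lemma shows that one coordinate of $A^{-1}w$ can be recovered stably from the same coordinate of $w,Aw,A^2w,\dots$, without knowing $A$. For an integer $m\ge1$, put $\Lambda_m=(m+1)^{2m}$.

**Lemma 2.** *There is a $\Lambda_m$-Lipschitz function $\Phi_m:\mathbb R^{2m}\to\mathbb R$ with $\Phi_m(0)=0$ such that*

$$\Phi_m\big(w_j,(Aw)_j,\dots,(A^{2m-1}w)_j\big)=(A^{-1}w)_j\tag{1}$$

*for every real invertible matrix $A$ of size at most $m$ with $\|A^{-1}\|\le m$, every vector $w$ and every index $j$.*

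*Proof.* Let $\mathcal Z$ be the set of sequences $z_k=(A^kw)_j$, $k\ge-1$, arising from such data. Take $z,\bar z\in\mathcal Z$, with matrices $A,\bar A$. List the eigenvalues of both matrices, with multiplicity, as $\lambda_1,\dots,\lambda_p$. Then $p\le2m$ and $|\lambda_l^{-1}|\le m$. Hence

$$P(\zeta)=\prod_{l=1}^p(1-\zeta/\lambda_l)=1+\sum_{k=1}^pc_k\zeta^k$$

satisfies $\sum_k|c_k|\le\Lambda_m$. By the Cayley–Hamilton theorem, $A^{-1}P(A)=0$ and $\bar A^{-1}P(\bar A)=0$. Thus $z_{-1}=-\sum_kc_kz_{k-1}$, and the same relation holds for $\bar z$. Subtracting gives

$$|z_{-1}-\bar z_{-1}|\le\Lambda_m\max_{0\le k<2m}|z_k-\bar z_k|.\tag{2}$$

Now use McShane's extension formula [24]:

$$\Phi_m(y_0,\dots,y_{2m-1})=\inf_{z\in\mathcal Z}\Big\{z_{-1}+\Lambda_m\max_{0\le k<2m}|y_k-z_k|\Big\}.$$

By (2), this infimum equals $z_{-1}$ at $(z_0,\dots,z_{2m-1})$ for each $z\in\mathcal Z$. In particular, it vanishes at the origin. Being an infimum of $\Lambda_m$-Lipschitz functions that is finite at one point, it is finite and $\Lambda_m$-Lipschitz everywhere. □

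## 3. Problem Formulation

Player $i\in\{1,\dots,N\}$ has action $x_i\in\mathbb R^{n_i}$ and cost $f_i(t,\mathbf x)$, where $\mathbf x\in\mathbb R^n$ stacks the actions. Its dynamics are

$$\begin{aligned}
\dot x_i&=B_{i0}(t,\mathbf x)v_{i1}+\phi_{i0}(t,\mathbf x),\\
\dot v_{il}&=B_{il}(t,\mathbf x,v_{i1},\dots,v_{il})v_{i,l+1}+\phi_{il}(t,\mathbf x,v_{i1},\dots,v_{il}),\qquad 1\le l\le q_i,
\end{aligned}\tag{3}$$

where $v_{il}\in\mathbb R^{n_i}$ and $v_{i,q_i+1}=u_i$ is the input. The player is of first order if $q_i=0$. The direction matrices $B_{il}$ and the drifts $\phi_{il}$ are unknown. The three models of [1] are special cases.

Write $F=\operatorname{col}(\nabla_{x_i}f_i)$ for the pseudo-gradient and $J=\partial F/\partial\mathbf x$ for its Jacobian.

**Definition 1.** A profile $\mathbf x^*(t)$ is a Nash equilibrium at time $t$ if, for each $i$, $x_i^*(t)$ minimizes $f_i(t,\cdot,\mathbf x^*_{-i}(t))$.

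**Assumption 1.** Each $f_i$ is convex and differentiable in $x_i$, and $F$ is $C^1$. The functions $B_{il},\phi_{il}$ are continuous and $B_{il}$ is invertible. On $[0,\infty)\times K$, for every bounded set $K$ of states:

- $F$, $\partial_tF$, $J$, $B_{il}$, $B_{il}^{-1}$ and $\phi_{il}$ are bounded;
- $J$ and $B_{il}$ are Lipschitz, and $\phi_{il}$ is Lipschitz in the state.

**Assumption 2.** There is $\ell>0$ such that $J(t,\mathbf x)$ is invertible and $\|J(t,\mathbf x)^{-1}\|\le\ell$ for all $(t,\mathbf x)$.

None of these bounds is known to the players. By convexity, the equilibria are the zeros of $F(t,\cdot)$. By Lemma 1 there is exactly one, and

$$|\mathbf x-\mathbf x^*(t)|\le\ell\,|F(t,\mathbf x)|.\tag{4}$$

Player $i$ observes the time, its partial gradient $g_i(t)=\nabla_{x_i}f_i(t,\mathbf x(t))$, and its states $v_{i1},\dots,v_{iq_i}$. It need not observe any action, including its own. It chooses a reference $r_i(t)$ with $r_i(0)=g_i(0)$. All players use the same tolerance $\rho(t)>0$. The functions $r_i$ and $\rho$ are $C^1$ and bounded, with bounded derivatives. The objective is

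$$|g_i(t)-r_i(t)|<\rho(t)\qquad\text{for all }t\ge0\text{ and all }i.\tag{5}$$

For example, take $r_i(t)=g_i(0)e^{-\lambda t}$ and $\rho(t)=\varepsilon e^{-\lambda t}$, with arbitrary $\lambda,\varepsilon>0$. Then (4) and (5) give

$$|\mathbf x(t)-\mathbf x^*(t)|\le\ell\big(|F(0,\mathbf x(0))|+\varepsilon\big)e^{-\lambda t}.\tag{6}$$

**Remark 1.** Strong monotonicity, assumed in [1], implies Assumption 2. For a time-invariant quadratic game with own-convex costs, Assumption 2 says exactly that the equilibrium exists and is unique. In general, the eigenvalues of $J$ may cross the imaginary axis and its proper principal minors may vanish.

## 4. Main Results

We first construct a scalar regulator and apply it to first-order players. We then treat higher orders and prove the converse.

### 4.1 Nash equilibrium seeking for first-order systems

#### 4.1.1 Method development

The regulator $\mathcal E$ maps a scalar $C^1$ signal $e(s)$ with $e(0)=0$ to a scalar signal $\alpha(s)$. A prime denotes $d/ds$. The regulator works in rounds. In each round it repeatedly applies the last observed increment of $e$ as its next pulse, and then makes one correction. When all channels do this together, they generate the sequence in Lemma 2.

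Set $U_0=V_0=0$ and, for $m\ge1$, define the universal constants

$$\begin{aligned}
D_m&=m(U_{m-1}+1)+V_{m-1}+1,& V_m&=\Lambda_m^8D_m,\\
U_m&=U_{m-1}+8\Lambda_mV_m,& h_m&=(4m^2U_m^2)^{-1}.
\end{aligned}\tag{7}$$

**Step 1: Levels.** Put $\tau_1=0$. Given $\tau_m$, let $\eta^m(s)=0$ for $s\le\tau_m$ and $\eta^m(s)=e(s)-e(\tau_m)$ for $s>\tau_m$. Define

$$\tau_{m+1}=\inf\big\{s\ge\tau_m:\ |e'(s)|\ge V_m\ \text{ or }\ |\eta^m(s)|\ge V_mh_m\big\},\tag{8}$$

with $\inf\emptyset=\infty$. The regulator is *at level $m$* on $[\tau_m,\tau_{m+1})$.

**Step 2: Rounds.** Starting from $s=0$, divide time into level-$m$ rounds of $2m$ slots, each of length $h_m$. In a round with grid points $s_0<\dots<s_{2m}$, set

$$y_0=\eta^m(s_0),\qquad y_k=\eta^m(s_k)-\eta^m(s_{k-1})\quad(1\le k<2m),\tag{9}$$

$$a_k=y_k\quad(0\le k\le2m-2),\qquad a_{2m-1}=-\Phi_m(y_0,\dots,y_{2m-1})-\sum_{k=0}^{2m-2}y_k.\tag{10}$$

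The number $a_k$ is known at time $s_k$. It is zero if $s_k\le\tau_m$.

**Step 3: Pulses.** If $s_k<\tau_{m+1}$, emit the pulse of area $a_k$ given by

$$\alpha^m(s)=\frac{2a_k}{h_m}\sin^2\frac{\pi(s-s_k)}{h_m},\qquad s_k\le s\le s_{k+1}.\tag{11}$$

Otherwise set $\alpha^m=0$ on that slot. A pulse that has started is always completed. The output is $\alpha=\mathcal E(e)=\sum_m\alpha^m$.

As long as the level is finite, $\alpha$ is $C^1$ and $\alpha(0)=\alpha'(0)=0$. Moreover, whatever the plant,

$$|e(s)|\le\sum_{m\ge1}V_mh_m<\tfrac12,\qquad\sum_{l\le m}|\alpha^l(s)|\le U_m.\tag{12}$$

The first bound follows from (8) and $V_mh_m\le1/(4m^2)$. For the second, the data of an emitted pulse satisfy $|y_k|\le2V_mh_m$. Since $2m\le\Lambda_m$, this gives $|a_k|\le4\Lambda_mV_mh_m$ and $|\alpha^m|\le8\Lambda_mV_m$.

A first-order player uses

$$e_{i0}=\frac{g_i-r_i}{\rho},\qquad u_i=\alpha_{i0}=\mathcal E(e_{i0}),\qquad s(t)=\int_0^t\frac{d\sigma}{\rho(\sigma)}.\tag{13}$$

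Each coordinate of $e_{i0}$, called a *channel*, has its own copy of $\mathcal E$, running in the time $s$. By (12), the tube is respected while the levels remain finite. The issue is to prevent them from growing without bound.

#### 4.1.2 Convergence analysis

**Lemma 3.** *Let $e:[0,S)\to\mathbb R^n$ be $C^1$, with $e(0)=0$ and $S\le\infty$. Let $\alpha_j=\mathcal E(e_j)$, with all levels finite at each $s<S$. Suppose that*

$$e'=G(s)\alpha+d(s),\tag{14}$$

*where $G$ is locally Lipschitz and, for some integer $m\ge\max\{n,2\}$,*

$$\|G\|,\ \|G^{-1}\|,\ |d|\le m,\qquad\|G'\|\le m(1+|\alpha|)\quad\text{a.e.}\tag{15}$$

*Then no channel exceeds level $m$. In particular, $|\alpha|\le U_m$ and $\alpha'$ is bounded.*

*Proof.* Write $\Lambda,D,h$ for $\Lambda_m,D_m,h_m$. Stack the level-$m$ quantities of all channels into vectors $\eta,y_k,a_k,\alpha^m$. Suppose that some channel exceeds level $m$, and let $s^*<S$ be the first time this happens. On $[0,s^*]$ all pulses of higher levels vanish, so $|\alpha|\le U_m$.

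*Reduction to a constant matrix.* Consider a level-$m$ round starting at $s_0\le s^*$, and put $A=G(s_0)$. During this round and up to time $s^*$,

$$\|G(s)-A\|\le2mh\cdot m\cdot2U_m=1/U_m.$$

By (12), (14) and (15),

$$|e'-A\alpha^m|\le1+mU_{m-1}+m.$$

After channel $j$ enters level $m$, we have $\eta_j'=e_j'$. Before it enters, $\eta_j'=0$, while (8) gives $|e_j'|\le V_{m-1}$. Thus $|\eta'-e'|\le V_{m-1}$ almost everywhere, and

$$|e'-A\alpha^m|\le D,\qquad|\eta'-A\alpha^m|\le D\quad\text{a.e.}\tag{16}$$

On every slot starting before $s^*$, all channels obey (9)–(11). This includes channels that have not yet entered level $m$, whose data and pulses at that level are zero.

*One round is a Newton step.* Put $\nu=Dh$. Integrating (16) over a slot completed by time $s^*$ gives

$$|\eta(s_{k+1})-\eta(s_k)-Aa_k|\le\nu.\tag{17}$$

For $k\le2m-2$ this reads $|y_{k+1}-Ay_k|\le\nu$. Hence, for $k<2m$ with $s_k\le s^*$,

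$$|y_k-A^ky_0|\le\nu\sum_{l<k}m^l\le\Lambda\nu.\tag{18}$$

Suppose that the round is completed by time $s^*$. Let $\xi$ collect the values of $\Phi_m$ computed by the channels. Lemma 2 and (18) give $|\xi-A^{-1}y_0|\le\Lambda^2\nu$. By (10), the pulse areas sum to $-\xi$. Summing (17) over the round, we obtain

$$|\eta(s_{2m})|\le|y_0-A\xi|+2m\nu\le(m\Lambda^2+2m)\nu\le\Lambda^3\nu.$$

Since $\eta(0)=0$, every round starting by time $s^*$ therefore has $|y_0|\le\Lambda^3\nu$.

*Neither threshold is reached.* From (18) and (10), all relevant data satisfy $|y_k|\le2\Lambda^4\nu$ and $|a_k|\le4\Lambda^5\nu$. Thus $|\alpha^m|\le8\Lambda^5D$ on $[0,s^*]$. Since $9m\le\Lambda$ for $m\ge2$, (16) gives on this interval

$$|e'|\le9m\Lambda^5D\le\Lambda^6D<V_m,$$

$$|\eta|\le\Lambda^3\nu+2mh\Lambda^6D\le\Lambda^7Dh<V_mh.$$

By (8) and continuity, however, some channel meets one of these thresholds at $s^*$. This is a contradiction.

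Only the pulses of levels $1,\dots,m$ therefore occur, and the bounds on $\alpha$ and $\alpha'$ follow from (11) and (12). □

**Remark 2.** The channels need not agree on a level, and the submatrix of $G$ belonging to the highest channels may be singular. The slope test in (8) resolves this. A channel that has stayed at a lower level has a small input and a slowly moving output. Up to the error in (16), it behaves like a channel that takes part in level $m$ with zero data. The proof can therefore use the invertibility of the whole matrix.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and all players are of first order. For every initial state, the closed loop under (13) has a unique solution on $[0,\infty)$. It satisfies (5) and*

$$|\mathbf x(t)-\mathbf x^*(t)|\le\ell\big(|r(t)|+\rho(t)\big),\qquad r=\operatorname{col}(r_i).\tag{19}$$

*The actions and inputs are bounded, and each channel changes level finitely many times.*

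*Proof.* Between grid points and level changes, the input is a $C^1$ function of time determined by the past. A level change does not alter a pulse in progress. The slopes $e_{i0}'(0)$ are determined by the initial data, so the initial levels are finite. The solution can thus be constructed uniquely, step by step, on a maximal interval $[0,T)$ on which all levels are finite.

On this interval, (12) implies (5), and (4) implies (19). Since $|\mathbf x^*(t)|\le\ell|F(t,0)|$, the actions are bounded. Let $B=\operatorname{diag}(B_{i0})$, and stack $\phi_{i0},e_{i0},\alpha_{i0}$ into $\phi,e,\alpha$. Differentiating $\rho e=F(t,\mathbf x)-r$ gives (14) with

$$G=JB,\qquad d=J\phi+\partial_tF-\dot r-\dot\rho\,e.\tag{20}$$

The assumptions bound $G$, $G^{-1}$ and $d$. They also give constants $C_1,C_2$ such that, almost everywhere,

$$\|G'\|=\rho\|\dot G\|\le C_1(1+|\dot{\mathbf x}|)\le C_2(1+|\alpha|).$$

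Hence (15) holds for some $m$. By Lemma 3, the levels and inputs are bounded on $[0,T)$.

If $T$ were finite, only finitely many grid points and level changes would precede it. The state and the slopes would have finite limits at $T$, and the construction could be continued. Therefore $T=\infty$. □

The same strategy applies locally to games with several equilibria.

**Corollary 1.** *Suppose that Assumption 1 holds, the game is time-invariant, and the players are of first order. Suppose that the Newton flow $\dot\chi=-J(\chi)^{-1}F(\chi)$, $\chi(0)=\mathbf x(0)$, exists for all $t\ge0$ and converges to a point $\mathbf x^*$ with $J(\mathbf x^*)$ invertible. Take $r_i=g_i(0)e^{-t}$ and $\rho=\varepsilon e^{-t}$. For all sufficiently small $\varepsilon>0$, strategy (13) drives $\mathbf x(t)$ to the Nash equilibrium $\mathbf x^*$ with bounded inputs.*

*Proof.* Along the Newton flow, $F(\chi(t))=r(t)$, so $F(\mathbf x^*)=0$. The closure of the path is compact and $J$ is invertible on it. There are consequently $\delta,\ell>0$ such that $|\mathbf x-\chi(t)|\le\delta$ implies

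$$\|J(\mathbf x)^{-1}\|\le\ell,\qquad|\mathbf x-\chi(t)|\le\ell|F(\mathbf x)-r(t)|.$$

If $\ell\varepsilon<\delta$, then (12) and continuity keep $|\mathbf x(t)-\chi(t)|\le\ell\rho(t)$ on the maximal interval. Thus $\mathbf x$ and $J^{-1}$ are bounded along the solution, and the rest of the proof of Theorem 1 applies. □

### 4.2 Nash equilibrium seeking for higher-order systems

#### 4.2.1 Method development

Define $e_{i0}$ and $\alpha_{i0}$ as in (13), now treating $\alpha_{i0}$ as a virtual input. For $1\le l\le q_i$, set

$$e_{il}=v_{il}-v_{il}(0)-\alpha_{i,l-1},\qquad\alpha_{il}=\mathcal E(e_{il}),\qquad u_i=\alpha_{iq_i}.\tag{21}$$

These additional regulators act coordinatewise and run in the original time $t$. All errors and regulator outputs vanish initially.

#### 4.2.2 Convergence analysis

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. For arbitrary orders $q_i$ and every initial state, the closed loop (3), (21) has a unique solution on $[0,\infty)$, and (5) and (19) hold. If $\inf_t\rho(t)>0$, then all states and inputs are bounded and there are finitely many level changes.*

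*Proof.* The regulator outputs are $C^1$, so the errors are $C^1$ as well. As before, there is a unique solution on a maximal interval $[0,T)$ with finite levels. By (12), every error is smaller than $1/2$. Thus (5) and (19) hold, $\mathbf x$ is bounded, and each difference $v_{i,l+1}-\alpha_{il}$ is bounded.

The outer errors satisfy (14) and (20), with the additional bounded term $JB\operatorname{col}(v_{i1}-\alpha_{i0})$ in $d$. The estimate of $G'$ is unchanged. Lemma 3 bounds the outer levels, $\alpha_{i0}$ and $d\alpha_{i0}/ds$. Hence $v_{i1}$ and $\dot{\mathbf x}$ are bounded.

Assume now that $\rho$ is bounded away from zero on $[0,T)$. This is automatic if $T<\infty$. Then $\dot\alpha_{i0}$ is bounded. Suppose inductively that $v_{i1},\dots,v_{il}$ and $\dot\alpha_{i,l-1}$ are bounded, where $l\le q_i$. We have

$$\dot e_{il}=B_{il}\alpha_{il}+\big[B_{il}(v_{i,l+1}-\alpha_{il})+\phi_{il}-\dot\alpha_{i,l-1}\big].$$

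The bracket, $B_{il}$ and $B_{il}^{-1}$ are bounded. The derivatives $\dot v_{i1},\dots,\dot v_{i,l-1}$ are bounded, and $|\dot v_{il}|\le C(1+|\alpha_{il}|)$ for some $C$. A bound of the same form therefore holds for $\|\dot B_{il}\|$. Lemma 3 bounds the levels of this loop, $\alpha_{il}$ and $\dot\alpha_{il}$. Hence $v_{i,l+1}$ is bounded, which completes the induction.

All states, inputs and levels are thus bounded on $[0,T)$. This rules out $T<\infty$ and also proves the last assertion. □

**Remark 3.** For higher-order players, Theorem 2 does not assert a uniform input bound when $\rho\to0$. Also, the slots of the outer loop shrink with $\rho$ in real time, and the constants (7) are far too large for direct use. Theorems 1 and 2 are results on solvability. If an integer $m$ satisfying (15) is known for a loop, all its channels can start at level $m$. The proof of Lemma 3 then shows that the tests (8) never fire, so only samples of the errors are needed.

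### 4.3 Necessity of the nonsingularity condition

Call an initial state, a reference with $|\dot r|\le1$, and a constant tolerance $\rho\in(0,1]$ a *unit task*.

**Theorem 3.** *Consider a time-invariant game satisfying Assumption 1, with $J$ bounded and globally Lipschitz. Let $\dot x_i=B_iu_i$, with constant invertible $B_i$. The following are equivalent.*

*(a) Assumption 2 holds.*

*(b) Strategy (13) achieves (5) for every unit task, with an input bound independent of the task.*

*(c) There is $M$ such that, for every unit task, some measurable input bounded by $M$ achieves (5). This input may be chosen centrally, with full knowledge of the game and the directions.*

*Proof.* Let $B=\operatorname{diag}(B_i)$. Under (a), formula (20) gives $G=JB$ and $d=-\dot r$, and $\|G'\|\le\operatorname{Lip}(J)\|B\|^2|\alpha|$. One integer $m$ therefore satisfies (15) for all unit tasks. Theorem 1 and Lemma 3 give (b), with the bound $U_m$. Clearly (b) implies (c).

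Assume (c). Fix $\mathbf x_0$ and a vector $a$ with $|a|=1$. For $\theta\in(0,1]$, take the task with $r(t)=F(\mathbf x_0)+a\sin t$ and $\rho=\theta^2$. Let $\mathbf x^\theta$ be a successful trajectory and put

$$w_\theta=\big(\mathbf x^\theta(\theta)-\mathbf x_0\big)/\theta.$$

Then $|w_\theta|\le M\|B\|$. By (5) and differentiability of $F$, we have $J(\mathbf x_0)w_\theta\to a$ as $\theta\to0$. A limit point $w$ of $w_\theta$ satisfies $J(\mathbf x_0)w=a$ and $|w|\le M\|B\|$. Since $a$ and $\mathbf x_0$ were arbitrary, (a) holds with $\ell=M\|B\|$. □

## 5. Discussions on a Static Implementation for Strongly Monotone Games

In the setting of [1], switching and slope tests can be removed. Let $N_0(k)=k^2\sin k$, and replace $\mathcal E$ in (13) and (21) by the static map

$$\alpha=N_0(k),\qquad k=\tan(\pi e/2),\qquad|e|<1.\tag{22}$$

Laws of this kind are known for single loops [15], [16], as is the use of periodic functions to remove sign information [25]. The single-loop proof finds an error value at which the input points inward. It does not apply directly to a game, because another player's input can be equally large there. We use instead that $N_0(\tan(\pi e/2))$ has a primitive in $e$ that is bounded but has infinite total variation. Norms in the next lemma are Euclidean.

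**Lemma 4.** *Let $e:[0,S)\to(-1,1)^n$ be a $C^1$ solution of (14), with (22) in each channel. Suppose that $G$ and $d$ are bounded, and that a constant matrix $\Sigma=\operatorname{diag}(\sigma_j)$, with entries of arbitrary signs, satisfies*

$$w^T\Sigma G(s)w\ge|w|^2\qquad\text{for all }w\text{ and }s.\tag{23}$$

*Then every $k_j=\tan(\pi e_j/2)$ is bounded on $[0,S)$.*

*Proof.* Put $w_j=(1+k_j^2)\sin k_j$. Since $|w_j-\alpha_j|\le1$, we have $e'=Gw+\bar d$ with $\bar d$ bounded. Define the $C^1$ function $\Gamma(k)=\int_0^{|k|}|\sin z|\,dz$. Then

$$(-\cos k_j)'=\tfrac\pi2w_je_j',\qquad|\Gamma(k_j)'|=\tfrac\pi2|w_j||e_j'|.\tag{24}$$

Choose $c\ge1$ bounding $\|G\|$ and $\|\Sigma\|$, and set $R=2+8c\sum_j|\sigma_j|$.

*Claim.* For each $M\ge0$, the following holds for all sufficiently large $K$. Let $I$ be a nonempty set of channels. Suppose that, throughout $[s_1,s_2]$, $|k_j|\ge K$ for $j\in I$ and $|k_j|\le M$ for $j\notin I$. Then

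$$\Gamma(k_i(s_2))\le\Gamma(k_i(s_1))+R\qquad(i\in I).\tag{25}$$

To prove this, write $e_I'=G_{II}w_I+\hat d$, where $|\hat d|\le D$ for a constant $D$ that depends on $M$ but not on $K$, $I$ or the interval. Fix $i\in I$ and set

$$W=-\sum_{j\in I}\sigma_j\cos k_j,\qquad Z=\Gamma(k_i)-4cW.$$

If $|w_I|\ge2cD$, then (23) and (24) give

$$\tfrac2\pi W'\ge\tfrac12|w_I|^2,\qquad\tfrac2\pi|\Gamma(k_i)'|\le2c|w_I|^2,$$

so $Z'\le0$.

If $|w_I|<2cD$, then $|\sin k_j|\le2cD/K^2$ for all $j\in I$. Since $\Gamma(\pi l)=2|l|$ for integers $l$, for large $K$ the value of $Z$ is then within $2^{-n-1}$ of

$$\mathcal C=2\mathbb Z+\Big\{4c\sum_{j\in I}\pm\sigma_j\Big\}.$$

The set $\mathcal C$ has period $2$ and at most $2^n$ points per period. Hence some $z\in(Z(s_1),Z(s_1)+2]$ has distance at least $2^{-n}$ from it. Whenever $|Z-z|<2^{-n-1}$, we must have $|w_I|\ge2cD$ and thus $Z'\le0$. So $Z$ cannot cross $z$ upward, and $Z(s_2)\le Z(s_1)+2$. Together with $|W|\le\sum_j|\sigma_j|$, this proves (25).

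*Induction on the ordered magnitudes.* Let $\kappa_1(s)\le\dots\le\kappa_n(s)$ be the numbers $|k_j(s)|$ in increasing order, and put $\kappa_0=0$. These functions are continuous. Suppose that $\kappa_{l-1}\le M$ on $[0,S)$. Choose $K>\max\{M,\kappa_n(0)\}$ large enough for the claim.

If $\kappa_l(s_2)>K$, let $s_1<s_2$ be the last earlier time at which $\kappa_l=K$. On $[s_1,s_2]$ no magnitude lies in $(M,K)$, so the set $I=\{j:|k_j|\ge K\}$ is constant. It consists of the $n-l+1$ largest channels. Some $i\in I$ has $|k_i(s_1)|=K$, and (25) gives

$$\Gamma(\kappa_l(s_2))\le\Gamma(k_i(s_2))\le\Gamma(K)+R.$$

Since $\Gamma(k)\to\infty$ as $|k|\to\infty$, $\kappa_l$ is bounded. Induction up to $l=n$ proves the lemma. □

**Theorem 4.** *Suppose that Assumption 1 holds, $J+J^T\succeq2\mu I$ everywhere for some $\mu>0$, and all $B_{il}$ are constant and diagonal. Use (22) in place of $\mathcal E$. For every initial state, the closed loop has a unique solution on $[0,\infty)$, and (5) and (19) hold. All states and inputs are bounded if the players are of first order or $\inf_t\rho(t)>0$.*

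*Proof.* Strong monotonicity gives Assumption 2. The closed loop is continuous in time and locally Lipschitz in the state on the open set where all errors have magnitude less than one. Consider its maximal solution, on $[0,T)$.

Follow the proof of Theorem 2 with Lemma 4 in place of Lemma 3. In the outer loop, $G=JB$ and

$$w^TBJBw\ge\mu\,w^TB^2w.$$

Thus (23) holds with $\Sigma$ a sufficiently large positive multiple of $B$. In an inner loop, $G=B_{il}$ and we take $\Sigma=B_{il}^{-1}$. In each case, boundedness of $k$ gives boundedness of $\alpha$ and of its derivative in the regulator's time, which is what the induction requires.

Hence, if the players are of first order or $\rho$ is bounded away from zero on $[0,T)$, all states and inputs are bounded and all errors stay in a compact subset of $(-1,1)$. This excludes $T<\infty$ and proves the assertions. □

## 6. An Example

We compute one round of (9)–(11) by hand. Consider the zero-sum game $f_1=x_1x_2=-f_2$, with $\dot x_1=3u_1$ and $\dot x_2=-2u_2$. The gradients obey

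$$\dot g=Gu,\qquad G=\begin{bmatrix}0&-2\\-3&0\end{bmatrix}.$$

Neither player can directly affect its own gradient, and gradient play $u=-g$ is unstable.

Take a constant reference, $\rho=1$, and a level-2 round starting with $y_0=(1,1)^T$. Player 1 records $1,-2,6,-12$. Player 2 records $1,-3,6,-18$. Both records satisfy $y_{k+2}=6y_k$, and $\Phi_2$ returns $-1/3$ and $-1/2$, respectively. The total input over the round is therefore $(1/3,1/2)^T$. It changes the gradients by

$$G\,(1/3,\,1/2)^T=(-1,-1)^T,$$

which cancels $y_0$ exactly. Each player has corrected the other's error using only its own record.

## 7. Conclusion

Under the stated regularity assumptions, with a common clock and exact local measurements, a uniformly bounded inverse of the game Jacobian suffices for Nash equilibrium seeking with prescribed transients. Communication, monotonicity and knowledge of the control directions are not required. In the setting of Theorem 3, the condition is also necessary for tracking with uniformly bounded inputs. For strongly monotone games with constant diagonal directions, one static Nussbaum-type law suffices. It remains open whether the slope test can be removed in the general case when no bounds are known, and how far the constants in (7) can be reduced.
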